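# One confidence region for shape and smoothness regularization: optimality at every function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Kovac and Meise regularize within a single confidence region, defined by residual sums over intervals, and obtain optimal rates under monotonicity, convexity or a bound on the second derivative. We show that with a scale-dependent threshold this region is optimal in a much stronger sense. Impose arbitrary upper and lower bounds, varying from point to point, on the differences of orders $k$ and $k+1$. At every admissible function and for every sample size, the expected area of the resulting band is within a constant factor of that of the best honest band designed for these constraints and this function. The constant does not depend on the constraints. The same holds for the $\ell_p$ norm of the width if $p<2$. For $p\ge2$ the factor is $\sqrt{\log n}$, which no universal region can improve, and with constraints of orders one and three every universal region loses $n^{1/4}$.

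## 1. Introduction

We consider the regression model
$$Y(i)=f(i)+\sigma Z(i),\qquad i=1,\dots,n,\tag{1}$$
where the $Z(i)$ are independent standard normal variables and $\sigma$ is known. A function on $[0,1]$ is identified with the vector of its values at the points $i/n$.

Davies, Kovac and Meise (2009), referred to below as DKM, base all inference in (1) on one confidence region, which makes no assumption about $f$. Shape and smoothness enter afterwards, through the choice of a simple function in the region or through intersection with a class of functions. They obtain the rate $(\log n/n)^{1/3}$ between local extremes, and the rate $(\log n/n)^{2/5}$ between points of inflection or under a bound on the second derivative. Each case has its own calculation.

Rates leave open how much is lost by fixing the region before the constraints are known. We determine this loss, without asymptotics and at each individual function. The main result, Theorem 3, shows that for the area of a confidence band the loss is bounded, uniformly over all pointwise restrictions on two consecutive derivatives of any given order.

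Section 2 reviews earlier work and defines the region. Section 3 contains the deterministic result on which the paper rests, and its consequences for shape regularization. Section 4 treats smoothness. Section 5 is devoted to bands and to the limits of what a universal region can do. The longer proofs are in the Appendix.

## 2. The confidence region $\mathcal A_n$

### 2.1. Nonparametric confidence regions

Fix $\alpha\in(1/2,1)$ and put $\beta=2\alpha-1$. A confidence statement is *honest* over a class $\mathcal F\subset\mathbb R^n$ if it is correct with probability at least $\alpha$ for every $f\in\mathcal F$ (Li, 1989). A region is *universal* if it is honest over $\mathbb R^n$.

For a single linear functional and a given convex class, the attainable length of an honest interval is governed by a modulus of continuity (Donoho, 1994; Low, 1997; Armstrong and Kolesár, 2018). Cai, Low and Xia (2013) construct intervals at one point which are optimal up to a constant at every monotone function, and others which are so at every convex function. For these two classes Dümbgen (2003) constructs bands with optimal rates and sharp asymptotic constants. Datta, Mukherjee and Sen (2024) extend his approach to several dimensions. All these procedures are tailored to the class.

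Optimization over a fixed region is used by Hengartner and Stark (1995) and by Davies and Kovac (2001). Residual sums over intervals go back to Nemirovski (1985). He and Grasmair, Li and Munk (2018) prove rates over smoothness balls by interpolation inequalities. We know of no earlier comparison of a universal region with the best tailored band that is uniform in both the constraints and the function.

### 2.2. Definition of $\mathcal A_n$

For $r\ge1$ let $\delta(r)=\{(1+\log_+(n/r))/r\}^{1/2}$. Then
$$r^{1/2}\delta(r)\ \text{is nonincreasing},\qquad r\delta(r)\ \text{is nondecreasing}.\tag{2}$$
With $I$ ranging over the intervals of $\{1,\dots,n\}$, put
$$\|h\|_*=\max_I\frac{|\sum_{s\in I}h(s)|}{|I|\,\delta(|I|)},\qquad \mathcal A_n=\{g:\|Y-g\|_*\le\sigma\tau_n\},$$
where $P(\|Z\|_*\le\tau_n)=\alpha$. This universal region is that of DKM with $\log n$ replaced by $\log(en/|I|)$. The idea of calibrating each scale separately is due to Dümbgen and Spokoiny (2001).

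Our bounds involve the single random variable
$$\Xi=1+\tau_n+\|Z\|_*.$$
For Brownian motion $B$ on $[0,1]$, the supremum of $|B(t)-B(s)|/\{(t-s)\log(e/(t-s))\}^{1/2}$ over $s<t$ has finite mean, by Lévy's modulus of continuity and Fernique's theorem. It dominates $\|Z\|_*$ stochastically. Hence $E\Xi$ is bounded in terms of $\alpha$ alone, and so is $\Xi$ itself on the event $f\in\mathcal A_n$.

Every interval is a disjoint union of dyadic intervals, at most two of each length. Using only these $O(n)$ intervals therefore gives an equivalent norm, and all results remain true for it.

Below, $c$ and $C$ are positive constants depending at most on $\alpha$, on the order $k\ge1$ and on the exponent $p$.

## 3. Shape regularization and local adaptivity

### 3.1. Generalities

Let $\Delta x(s)=x(s+1)-x(s)$. Write $x\trianglelefteq y$ if, wherever they are defined, $x(s)$ lies between $0$ and $y(s)$, and $\Delta x(s)$ lies between $0$ and $\Delta y(s)$. Write
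$$u\preceq h\quad\text{if}\quad\Delta^ku\trianglelefteq\Delta^kh .$$
If $u\preceq g-f$, then $f+u$ obeys every upper or lower bound on a difference of order $k$ or $k+1$ that both $f$ and $g$ obey.

Two members of $\mathcal A_n$ can be far apart in Euclidean norm, and hence easy to tell apart. The next theorem shows that their discrepancy at a point is nevertheless reproduced by a single bump of small Euclidean norm, which respects the same constraints.

**Theorem 1.** *Let $\delta$ be any positive function satisfying (2), and let $h\in\mathbb R^n$ satisfy $|\sum_{s\in I}h(s)|\le|I|\delta(|I|)$ for all intervals $I$. Let $0\le j\le k$ and $1\le i\le n-j$. There are $r\in\{1,2,4,\dots\}$ and $u\preceq h$ such that*
$$u(s)=0\ \text{ for }|s-i|>r,\qquad\|u\|_\infty\le\delta(r),\qquad|\Delta^ju(i)|\ge c\,|\Delta^jh(i)|,$$
*where $c$ depends only on $k$.*

Nemirovski's interpolation inequality bounds $h$ by its interval sums and one global norm of a derivative. Theorem 1 keeps track of the sign and size of each difference separately.

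### 3.2. Bounds at a point

For $0<\vartheta\le1$, call a class $\mathcal F$ *$\vartheta$-solid at* $f\in\mathcal F$ if
$$g\in\mathcal F,\ \ u\preceq g-f\quad\Longrightarrow\quad f+\vartheta u\in\mathcal F.$$
Let $V_{ij}(\mathcal F,f,\sigma)$ be the infimum of the expected length at $f$ over all confidence intervals for the $j$th difference at $i$ that are honest over $\mathcal F$, when the noise level is $\sigma$.

**Theorem 2.** *For every realization of (1), every class $\mathcal F$ that is $\vartheta$-solid at $f$, every $g\in\mathcal F\cap\mathcal A_n$, all $0\le j\le k$ and all $1\le i\le n-j$,*
$$|\Delta^j(g-f)(i)|\le\frac{C\,\Xi}{\vartheta}\min\Big\{V_{ij}\big(\mathcal F,f,\sigma\sqrt{\log(en)}\big),\ \sqrt{\log(en)}\,V_{ij}(\mathcal F,f,\sigma)\Big\}.$$

*Proof.* We use the two-point argument of Low (1997). If $f'\in\mathcal F$ and $\|f'-f\|_2\le\beta\sigma'$, the two laws at noise level $\sigma'$ are within $\beta/2$ in total variation. Under $f$, an honest interval then covers both values with probability at least $\beta/2$. Thus
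$$V_{ij}(\mathcal F,f,\sigma')\ge\tfrac\beta2\,|\Delta^j(f'-f)(i)|.\tag{3}$$

Put $M=\sigma\Xi\sqrt{\log(en)}$. Theorem 1 applies to $h=g-f$ with $Mr^{-1/2}$ in place of $\delta(r)$, and gives $u\preceq h$ with $\|u\|_2\le\sqrt3M$. For $\sigma'\le M$, take $f'=f+\vartheta\beta\sigma'u/(\sqrt3M)$ in (3). This yields
$$V_{ij}(\mathcal F,f,\sigma')\ge c\,\vartheta\,(\sigma'/M)\,|\Delta^jh(i)|.$$
Now choose $\sigma'=\sigma\sqrt{\log(en)}$ and $\sigma'=\sigma$. ∎

The same proof applies to the original region of DKM, with threshold $\sigma\sqrt{3\log n}$, on the event that it contains $f$. In that case $\Xi$ is replaced by a constant.

### 3.3. Between the changes of shape

Let $g$ be any member of $\mathcal A_n$, for instance one with the fewest sign changes of $\Delta^kg$. Suppose that $f\in\mathcal A_n$, and that on an interval $|s-i|\le d$ with $d\ge1$ the differences $\Delta^kf(s)$ and $\Delta^kg(s)$ are defined and satisfy
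$$0\le\Delta^kf(s)\le Kn^{-k},\qquad\Delta^kg(s)\ge0.$$
Then
$$|g(i)-f(i)|\le CK^{1/(2k+1)}\Big(\frac{\sigma^2\log(en)}n\Big)^{k/(2k+1)}+C\sigma\delta(d).\tag{4}$$

To see this, take the bump $u$ of Theorem 1 for $g-f$ and $j=0$, so that $\|u\|_\infty\le C\sigma\delta(r)$. If $r+k>d$, this is at most $C\sigma\delta(d)$. Otherwise $\Delta^ku$ sums to zero and is at least $-Kn^{-k}$. Hence $\|\Delta^ku\|_1\le CKrn^{-k}$ and $|u(i)|\le CK(r/n)^k$. A weighted geometric mean of the two bounds for $|u(i)|$ eliminates $r$ and gives (4).

For $k=1,2$ these are the rates of DKM between local extremes and between points of inflection. If $K=0$ and $d$ is proportional to $n$, their logarithm disappears.

## 4. Regularization by smoothness

Let $\mathrm{pen}$ be a seminorm with $\mathrm{pen}(u)\le\mathrm{pen}(h)$ whenever $u\preceq h$. Examples are the $\ell_q$ norms of $\Delta^kg$ or $\Delta^{k+1}g$, for $1\le q\le\infty$ and with arbitrary weights, and sums of such norms. They include the total variation and the supremum norm of a derivative, which are the penalties used by DKM.

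Let $\hat f$ minimize $\mathrm{pen}$ over $\mathcal A_n$. If $f\in\mathcal A_n$, then $\hat f$ belongs to
$$\mathcal F=\{g:\mathrm{pen}(g)\le2\,\mathrm{pen}(f)\}.$$
This class is $1/3$-solid at $f$, because $u\preceq g-f$ implies $\mathrm{pen}(u)\le3\,\mathrm{pen}(f)$. By Theorem 2, the errors of $\hat f$ and of its first $k$ differences are bounded, at all points simultaneously, by $C$ times the lengths of the best intervals for $\mathcal F$ at noise level $\sigma\sqrt{\log(en)}$.

Bounds on differences of orders $k$ and $k+1$ that $f$ satisfies may be added both to the minimization and to $\mathcal F$, without any change in the argument.

## 5. Confidence bands

### 5.1. The problem

A *box class of order $k$* is a set
$$\mathcal F=\{g\in\mathbb R^n:\ a\le\Delta^kg\le b,\ \ a'\le\Delta^{k+1}g\le b'\},$$
where $a,b,a',b'$ are arbitrary vectors with entries in $[-\infty,\infty]$. It is convex, and $1$-solid at each of its members. Examples are:

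- functions with any prescribed pattern of increase and decrease, of convexity and concavity, or of both, however many pieces there are;
- functions whose $k$th derivative obeys a bound that varies along the interval, with or without sign restrictions on the next derivative;
- discrete splines with any prescribed knots.

The band obtained from $\mathcal A_n$ has the limits $\inf g(i)$ and $\sup g(i)$ over $g\in\mathcal F\cap\mathcal A_n$. They are found by linear programming, and the band is honest over $\mathcal F$. Let $\mathrm{wd}_{\mathcal F}(i)$ be its width at $i$, taken as zero if the intersection is empty. We compare it with
$$W_p(\mathcal F,f)=\inf E_f\|ub-lb\|_p,$$
where the infimum is over all bands $[lb,ub]$ that are honest over $\mathcal F$. The competing band may thus be chosen with knowledge of both $\mathcal F$ and $f$. The case $p=1$ corresponds to the area.

### 5.2. Shape and smoothness restrictions

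**Theorem 3.** *For all $n$ and $\sigma$, every $f\in\mathbb R^n$, every realization of (1) and every box class $\mathcal F$ of order $k$ that contains $f$,*
$$\|\mathrm{wd}_{\mathcal F}\|_p\le C\,\Xi\,W_p(\mathcal F,f)\qquad\text{if }1\le p<2,\tag{5}$$
$$\|\mathrm{wd}_{\mathcal F}\|_p\le C\,\Xi\,\sqrt{\log(en)}\;W_p(\mathcal F,f)\qquad\text{if }2\le p\le\infty.\tag{6}$$
*In particular, for $1\le p<2$,*
$$W_p(\mathcal F,f)\le E_f\|\mathrm{wd}_{\mathcal F}\|_p\le C\,W_p(\mathcal F,f),$$
*with $C$ depending only on $k$, $p$ and $\alpha$.*

On the one event $f\in\mathcal A_n$, all these bands cover $f$ and all these bounds hold with $\Xi$ bounded. The class may therefore be chosen after looking at the data, provided that it contains $f$.

The calibration of Section 2.2 is needed for (5). The largest standardized interval sum of $Z$ is at most $(\sqrt2+o_P(1))\sqrt{\log n}$. So with probability tending to one, the original region contains $f\pm0.3\,\sigma\sqrt{\log n/n}$. For the class of constant functions it therefore loses a factor $\sqrt{\log n}$.

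The constants in Theorem 3 are not sharp. The theorem also does not cover classes in which only the number of shape changes, and not their positions, is specified.

### 5.3. The limits of a universal region

Neither the restriction $p<2$ in (5) nor the restriction to consecutive orders can be dropped, whichever region is used.

**Theorem 4.** *Let $\mathcal C$ be any universal region, and let $\mathrm{wd}^{\mathcal C}_{\mathcal F}$ be the width of the band obtained from $\mathcal F\cap\mathcal C$.*

*(a) If $n\ge\beta^{-4}$, there are a box class $\mathcal F$ of order one and $f\in\mathcal F$ such that*
$$E_f\|\mathrm{wd}^{\mathcal C}_{\mathcal F}\|_p\ge c\sqrt{\log n}\;W_p(\mathcal F,f),\qquad2\le p\le\infty.$$

*(b) If $n$ is a multiple of four, there are a class $\mathcal F$, defined by the vanishing of certain first and third differences, and $f\in\mathcal F$ such that*
$$E_f\|\mathrm{wd}^{\mathcal C}_{\mathcal F}\|_p\ge c\,n^{1/4}\,W_p(\mathcal F,f),\qquad1\le p\le\infty.$$

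Over box classes the price of universality is thus of exact order $1$ for $p<2$, and of exact order $\sqrt{\log n}$ for $p\ge2$.

## 6. Appendix

### 6.1. Proofs for Section 3

#### 6.1.1. Notation

In this subsection constants depend only on $k$, sequences are finitely supported on $\mathbb Z$, and a *scale* is one of the numbers $1,2,4,\dots$.

Adapting a term of Rockafellar (1969), we call a sum $\sum x_l$ *conformal* if, for each $s$, no two of the $x_l(s)$ have opposite signs and no two of the $\Delta x_l(s)$ have opposite signs. Each subsum of a conformal sum is $\trianglelefteq$ the total. A conformal sum stays conformal under three operations:

- merging summands;
- splitting a summand $x$ into $y\trianglelefteq x$ and $x-y$;
- replacing a summand $x$ by some $y\trianglelefteq x$, in which case the new total is $\trianglelefteq$ the old one.

For $a=(a_0,\dots,a_d)$ put $|a|_r=\max_lr^{d-l}|a_l|$. The *moments* of a sequence $z$ are the numbers $\sum_ss^lz(s)$ for $0\le l<k$. We write $|z|_r$ for the norm of this vector, with $d=k-1$. It is nondecreasing in $r$.

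Let $\bar T(s)=(s+1)\cdots(s+k-1)/(k-1)!$ and $T(s)=\bar T(s)1\{s\ge0\}$. Define
$$Jz(x)=\sum_sT_x(s)z(s),\qquad T_x(s)=T(s-x)-1\{x<0\}\,\bar T(s-x).$$
If $z$ is supported in $[-r,r]$, then so is $Jz$. If the moments of $z$ vanish, then $Jz(x)=\sum_sT(s-x)z(s)$ for all $x$, and $Jz$ is the finitely supported solution of $(-\Delta)^ku=z$.

#### 6.1.2. Two lemmas

The first lemma uses the classical sign-change argument for Tchebycheff systems (Karlin and Studden, 1966).

**Lemma 1.** *(a) For every $z$ there is $y\trianglelefteq z$ with the same moments and fewer than $k$ sign changes.*

*(b) If $y$ is supported in $[-r,r]$, $r\ge1$, and has fewer than $k$ sign changes, then $\|Jy\|_\infty\le C|y|_r$.*

*Proof.* Suppose that $y\ne0$ has $j<k$ sign changes. Let $\xi_1<\dots<\xi_j$ be the last points of its support before each change, and put $q(s)=\prod_l(s-\xi_l)$. Then $qy$ does not change sign and is not identically zero. In particular, a nonzero sequence with vanishing moments has at least $k$ sign changes.

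(a) Among the $y\trianglelefteq z$ with the moments of $z$, choose one of least $\ell_1$ norm. It is the conformal sum of its runs, that is, of its restrictions to the maximal intervals of constant strict sign.

If $y$ had $k$ or more sign changes, we could choose runs $y_0,\dots,y_k$, ordered from left to right, with alternating signs. Some nontrivial combination $\sum t_ly_l$ has vanishing moments. It must have $k$ sign changes, so the $t_l$ are nonzero and of one sign. Scale them to lie in $(0,1]$. Then $y-\sum t_ly_l$ contradicts minimality.

(b) Let $|x|\le r$. On $[-r,r]$ we have $|\Delta^lT_x|\le Cr^{k-1-l}$ for $l<k$. A divided difference at distinct integers is a convex combination of divided differences at consecutive integers, so it obeys the same bound.

Let $P$ be the polynomial of degree less than $j$ that interpolates $T_x$ at the $\xi_l$. By Newton's formula, the coefficient of $s^l$ in $P$ is $O(r^{k-1-l})$, and $|T_x-P|\le Cr^{k-1-j}|q|$ at the integers of $[-r,r]$. Since $qy$ has one sign,
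$$|Jy(x)|\le|\langle P,y\rangle|+Cr^{k-1-j}|\langle q,y\rangle|\le C|y|_r.\qquad∎$$

The second lemma replaces arbitrarily many scales by a bounded number.

**Lemma 2.** *Let $A\ge1$. Consider a finite family of vectors $a\in\mathbb R^{d+1}$, each with a scale $r(a)$, such that*

*(i) $|\sum_{r(a)=r}a|_r\le A\delta(r)$ for every scale $r$;*

*(ii) $r^{d-l}|a_l|\ge|a|_r/A$ for every $a$ and $l$, where $r=r(a)$.*

*There is $c_0=c_0(d,A)>0$ with the following property. For each $\kappa\in(0,c_0]$ there are weights $w_a\in[0,1]$ and a set $R$ of at most $d+2$ scales such that $\sum w_aa=\kappa\sum a$ and*
$$\sum_{r>x}\Big|\sum_{r(a)=r}w_aa\Big|_r\le8A^2\sum_{\rho\in R,\ \rho>x}\delta(\rho)\qquad\text{for all }x\ge0.\tag{7}$$

*Proof.* Call weights $w_a\in[0,1]$ *simple* if, for some scale $\rho$, they vanish at all scales above $\rho$ and
$$\sum_r\Big|\sum_{r(a)=r}w_aa\Big|_r\le8A^2\delta(\rho).$$
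The sums $\sum w_aa$ with simple weights form a compact set containing $0$. By Carathéodory's theorem it is enough to show that $c_0\sum a$ lies in its convex hull. By separation it is enough to consider a linear form $Q$ with $S=Q(\sum a)>0$, and to find simple weights with $Q(\sum w_aa)\ge c_0S$.

Put $\|Q\|_r=\sum_l|Q_l|r^{l-d}$, which is nonincreasing in $r$, and put $e(r)=\|Q\|_r\delta(r)$. By (i), scale $r$ contributes at most $Ae(r)$ to $S$. By (2), $e(2r)\le e(r)/\sqrt2$. So the scales with $e(r)<S/(8A)$ together contribute less than $S/2$. Hence there is a largest scale $\rho$ with $e(\rho)\ge S/(8A)$, and the scales $r\le\rho$ contribute at least $S/2$.

Call $r$ *regular* if the largest term of $\|Q\|_r$ is at least $2A$ times the sum of the others. At an irregular scale, two nonzero terms are within a factor $2Ad$ of each other. Their ratio is a constant times a nonzero integer power of $r$, so the number of irregular scales is bounded in terms of $d$ and $A$. At a regular scale $r=r(a)$, condition (ii) gives
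$$|Q(a)|\ge\|Q\|_r|a|_r/(4A).\tag{8}$$

Suppose that the irregular scales $r\le\rho$ contribute at least $S/4$. Then one of them contributes at least $c_0S$, for a suitable $c_0\le1/4$. Give weight one to its vectors and zero to all others. These weights are simple by (i).

Otherwise the regular scales $r\le\rho$ contribute at least $S/4$. Take the vectors at these scales with $Q(a)>0$, and give them a common weight in $(0,1]$ such that $Q(\sum w_aa)=S/4$. Give weight zero to the rest. By (8),
$$\sum w_a|a|_{r(a)}\le AS/\|Q\|_\rho\le8A^2\delta(\rho),$$
so these weights are simple as well. ∎

#### 6.1.3. Proof of Theorem 1

Extend $h$ by zero to $\mathbb Z$. By (2) the hypothesis then holds for all intervals of $\mathbb Z$. Translate so that $i=0$, and put $\mu=(-\Delta)^kh$. We construct $u$ on $\mathbb Z$ and restrict it at the end.

**Step 1. Level intervals.** Let $\varphi$ be any function on $\mathbb Z$ such that $\Delta^k\varphi$ vanishes outside an interval of $\ell$ points. Summation by parts gives
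$$|\langle\varphi,\mu\rangle|\le\ell\,\delta(\ell)\,\|\Delta^{k+1}\varphi\|_1.\tag{9}$$

Decompose the sets $\{\mu>t\}$ and $\{\mu<-t\}$ into maximal intervals, and integrate over $t>0$. This represents $\mu$ as a finite conformal sum
$$\mu=\sum_I\lambda_I1_I.$$
For every interval $B$,
$$\sum_{I\supset B}|\lambda_I|\le C\,\delta(|B|)\,|B|^{-k}.\tag{10}$$
Indeed, the left side is zero unless $\mu$ has a constant sign on $B$, and then it equals $\min_B|\mu|$. In that case apply (9) to a rescaled smooth bump $\varphi\ge0$ supported in $B$, with $\|\varphi\|_1\ge c|B|$ and $\|\Delta^{k+1}\varphi\|_1\le C|B|^{-k}$.

Write $\mu=\mu^++\mu^-+\mu^0$, according as $I$ lies in $[1,\infty)$, lies in $(-\infty,-1]$, or contains $0$. We call these the right, left and central intervals.

**Step 2. Separating the scales of $\mu^+$.** Let $r_0$ be the smallest scale with $r_0\ge3k$. We claim that for each scale $r\ge r_0$ there are numbers $w^r_I\in[0,1]$, indexed by the right intervals, such that
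$$w_I^r=0\ \text{ if }\max I\le r,\qquad w_I^r=1\ \text{ if }\max I>2r,\qquad\Big|\sum_Iw_I^r\lambda_I1_I\Big|_r\le C\delta(r).\tag{11}$$

By the minimax theorem we may fix a nonzero polynomial $q(s)=\sum_{l<k}q_ls^l$ with $\sum_l|q_l|r^{l-k+1}\le1$. It then suffices to find numbers $w_I\in[0,1]$ that satisfy the first two conditions and
$$\Big\langle q,\sum_I w_I\lambda_I1_I\Big\rangle\le C\delta(r).$$

The interval $(r,2r]$ contains $k$ disjoint triples of adjacent blocks $B_-,B,B_+$, each block having $\lfloor r/(3k)\rfloor$ points. On one triple $q$ has a constant strict sign. Let $\psi$ be a rescaled smooth step with values in $[0,1]$, equal to $0$ to the left of $B$ and to $1$ to the right of $B$, with $|\Delta^l\psi|\le Cr^{-l}$ for $l\le k+1$. Then $\Delta^k(q\psi)$ is supported on an interval of at most $r$ points, and $\|\Delta^{k+1}(q\psi)\|_1\le C/r$. By (9),
$$|\langle q\psi,\mu\rangle|\le C\delta(r).$$

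The left intervals contribute nothing to this inner product. For $s\ge r$ we have $|q(s)|\le s^{k-1}$. So by (10) and (2), the central intervals contribute at most
$$C\sum_{s>r}s^{k-1}\delta(s)s^{-k}\le C\delta(r)$$
in absolute value. Hence $|\langle q\psi,\mu^+\rangle|\le C\delta(r)$.

Now consider a right interval $I$.

- If $I$ misses $B$, let $w_I$ be the constant value of $\psi$ on $I$.
- If $I$ meets $B$ and lies within the triple, let $w_I=\langle q\psi,1_I\rangle/\langle q,1_I\rangle\in[0,1]$.
- Otherwise $I$ contains $B_-$ or $B_+$. Let $w_I=1$.

In the first two cases $w_I\langle q,1_I\rangle=\langle q\psi,1_I\rangle$. In the third, the two sides differ by at most $\sum_{s=1}^{2r}|q(s)|\le Cr^k$. By (10) the intervals of the third kind have $\sum|\lambda_I|\le C\delta(r)r^{-k}$. The first two conditions of (11) hold by construction, so the claim follows.

**Step 3. Selecting from $\mu^+$ and $\mu^-$.** Divide each term $\lambda_I1_I$ of $\mu^+$ into fractions. Assign the fraction $1-w_I^{r_0}$ to scale $2r_0$, and the fraction $w_I^r-w_I^{2r}$ to scale $4r$ for each $r\ge r_0$. By (11) these fractions are nonnegative and sum to one.

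Their moment vectors satisfy the hypotheses of Lemma 2, with $d=k-1$ and $A=A(k)$. Condition (i) follows from (11), and at scale $2r_0$ from $|\mu|\le C\delta(1)$. For (ii), an interval occurring at scale $r$ satisfies $cr\le\max I\le r$, so that $c|I|r^l\le\sum_{s\in I}s^l\le|I|r^l$.

Fix a constant $\kappa=\kappa(k)>0$ small enough for all four applications of Lemma 2 made in this step and the next. The lemma gives a conformal sum $\sum_rz_r^+\trianglelefteq\mu^+$ whose moments are $\kappa$ times those of $\mu^+$. Here $z_r^+$ is supported in $[1,r]$, and the norms $|z_r^+|_r$ obey (7). By Lemma 1(a) we may assume that each $z_r^+$ has fewer than $k$ sign changes.

Estimates (9) and (10) are invariant under reflection, so we obtain sequences $z_r^-$ from $\mu^-$ in the same way.

**Step 4. Selecting from $\mu^0$.** The coefficients of the central intervals all have the same sign $\epsilon$. Write a central interval as $I=[1-b',b-1]$ with $b,b'\ge1$. Assign the vector $|\lambda_I|(1,b,\dots,b^k)$ to the scale $r$ with $r/2<b\le r$. Lemma 2 applies with $d=k$. Condition (ii) is clear, and (i) follows from (10) with $B=[0,\lfloor r/2\rfloor]$.

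We obtain a measure $\nu$ on the values of $b$, dominated by the measure that the weights $|\lambda_I|$ induce on them. Its moments of orders $0,\dots,k$ are $\kappa$ times those of the induced measure. Construct $\nu'$ in the same way for $b'$. Both measures have mass $\kappa|\mu(0)|$, so they have a coupling $\pi$. Put
$$v^0=\epsilon\sum_{b,b'}\pi(b,b')\,1_{[1-b',\,b-1]}.$$

This sum is conformal. Moreover, $v^0(s)=\epsilon\nu\{b>s\}$ for $s\ge0$, and $v^0(s)=\epsilon\nu'\{b'>-s\}$ for $s\le0$. Hence $v^0\trianglelefteq\mu^0$ and $v^0(0)=\kappa\mu(0)$. For $l<k$, the sums of $s^l$ over $[0,b-1]$ and over $[1-b',-1]$ are polynomials of degree at most $k$ in $b$ and in $b'$. So on each of the half-lines $s\ge0$ and $s<0$, the moments of $v^0$ are $\kappa$ times those of $\mu^0$.

Let $z_r^0$ collect the terms of $v^0$ with $r/2<\max(b,b')\le r$. It has one sign, is supported in $[-r,r]$, and satisfies
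$$|z_r^0|_r\le2r^k(\nu+\nu')\big((r/2,r]\big).$$
The right side is at most twice the sum of the two norms at scale $r$ that are controlled by (7).

**Step 5. Assembling the pieces.** Call $z_r^+$, $z_r^-$ and $z_r^0$ the *pieces* of scale $r$, and let $v$ be the sum of all pieces. This sum is conformal, $v\trianglelefteq\mu$ and $v(0)=\kappa\mu(0)$. On each half-line the moments of $v$ are $\kappa$ times those of $\mu$. In particular, the moments of $v$ vanish.

For $0\le x<k$ we have $T(s-x)=\bar T(s-x)1\{s\ge0\}$, and therefore $Jv(x)=\kappa J\mu(x)=\kappa h(x)$. Together with $v(0)=\kappa\mu(0)$, this gives
$$\Delta^jJv(0)=\kappa\,\Delta^jh(0),\qquad0\le j\le k.\tag{12}$$

Let $\rho_1<\dots<\rho_m$ be the scales in the union of the four sets $R$, so that $m\le4k+6$. Put $\rho_0=0$ and interpret $\delta(\rho_{m+1})$ as $0$. By (7), with $r(z)$ denoting the scale of a piece $z$,
$$\sum_{r(z)>\rho_l}|z|_{r(z)}\le C\delta(\rho_{l+1}),\qquad0\le l\le m.\tag{13}$$
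Pieces of scale above $\rho_m$ have vanishing moments and fewer than $k$ sign changes, so they are zero. Let $x_l$ be the sum of the pieces with scales in $(\rho_{l-1},\rho_l]$. By Lemma 1(b) and (13), $\|Jx_l\|_\infty\le C\delta(\rho_l)$.

**Step 6. Splitting into bumps.** Put $y_0=0$. For $l=1,\dots,m$, use Lemma 1(a) to choose $y_l\trianglelefteq y_{l-1}+x_l$ with the same moments and fewer than $k$ sign changes. Set
$$v_l=y_{l-1}+x_l-y_l.$$
Both $y_l$ and $v_l$ are supported in $[-\rho_l,\rho_l]$, and the moments of $v_l$ vanish.

The moments of $y_l$ are those of $x_1+\dots+x_l$, and hence those of $-(x_{l+1}+\dots+x_m)$. By (13), $|y_l|_{\rho_l}\le C\delta(\rho_{l+1})$. Thus $y_m=0$, and Lemma 1(b) gives $\|Jy_l\|_\infty\le C\delta(\rho_{l+1})$. It follows that
$$\|Jv_l\|_\infty\le C_1\delta(\rho_l)$$
for some $C_1=C_1(k)\ge1$.

Each stage merges two summands of a conformal sum and splits the result. So $v=\sum_lv_l$ is conformal, and $v_l\trianglelefteq\mu$ for every $l$. By (12), some $l$ satisfies $|\Delta^jJv_l(0)|\ge\kappa|\Delta^jh(0)|/m$. The theorem holds with $u=Jv_l/C_1$ and $r=\rho_l$. ∎

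### 6.2. Proofs for Section 5

We may take $\sigma=1$ throughout.

#### 6.2.1. A band cannot exclude many disjoint bumps

The next lemma adapts the sparse mixtures of Ingster (1997).

**Lemma 3.** *There is $N_0=N_0(\alpha)\ge3$ with the following property. Let $N\ge N_0$, and let $u_1,\dots,u_N$ be supported in disjoint sets that contain the points $i_1,\dots,i_N$ respectively. Suppose that $\|u_l\|_2^2\le(\log N)/6$ for all $l$. Let a band be honest over the functions $f+\sum\epsilon_lu_l$, $\epsilon\in\{0,1\}^N$. Then for some $l$, with $P_f$-probability greater than $\beta/8$, the band contains both $f(i_l)$ and $(f+u_l)(i_l)$ at $i_l$.*

*Proof.* Let $X_l$ be the indicator that the band contains $(f+u_l)(i_l)$, and put
$$L_l=\exp\big(\langle u_l,Y-f\rangle-\|u_l\|_2^2/2\big).$$
Under $P_f$ the $L_l$ are independent, with mean one and $E_fL_l^2\le N^{1/6}$. Choose $z$ with $P(Z(1)<-z)=\beta/8$. Since $z\|u_l\|_2\le(z^2+\|u_l\|_2^2)/2$, we have
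$$P_f\big(L_l<e^{-z^2/2}N^{-1/6}\big)\le\beta/8.$$
Call $L_l$ *small* on this event.

Average the coverage inequality over independent Bernoulli variables $\epsilon_l$ with mean $\eta=N^{-2/3}$. This gives
$$\alpha\le E_f\prod_l(1-\eta+\eta L_lX_l)\le E_f(\Lambda H),$$
where
$$\Lambda=\prod_l(1-\eta+\eta L_l),\qquad H=\Big(1+\eta\sum_{l:X_l=0}L_l\Big)^{-1}\le1.$$
Here $E_f\Lambda=1$ and $E_f\Lambda^2\le\exp(N^{-1/6})$. Hence $E_fH\ge\alpha-o(1)$ as $N\to\infty$.

Suppose that the conclusion fails. Let $\Omega$ be the event that the band covers $f$, and let $D$ be the number of $l$ for which $X_l=1$ or $L_l$ is small. Then $E_f(D1_\Omega)\le\beta N/4$. By Markov's inequality, $D\le N/2$ with probability at least $\alpha-\beta/2$. On that event $H\le2e^{z^2/2}N^{-1/6}$. Therefore
$$E_fH\le1-\alpha+\beta/2+o(1)=\alpha-\beta/2+o(1).$$
Both error terms depend only on $N$ and $\alpha$, so this is a contradiction for large $N$. ∎

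#### 6.2.2. Proof of Theorem 3

Let $[lb,ub]$ be any band that is honest over $\mathcal F$, and put $m(i)=E_f(ub(i)-lb(i))$. By Jensen's inequality $\|m\|_p\le E_f\|ub-lb\|_p$. It therefore suffices to prove the bounds with $\|m\|_p$ in place of $W_p$. Since $m(i)\ge V_{i0}(\mathcal F,f,1)$, inequality (6) follows from Theorem 2.

Now let $1\le p<2$. Adding a constant to $f$ does not lead out of $\mathcal F$. So (3) gives $m(i)\ge cn^{-1/2}$, and hence
$$\|m\|_p^p\ge c\,n^{1-p/2}.\tag{14}$$

Put
$$U(i)=\sup\{|h(i)|:\ f+h\in\mathcal F,\ \|h\|_*\le1\}\le\delta(1).$$
Every $g\in\mathcal A_n$ satisfies $\|g-f\|_*\le\Xi$. As $\mathcal F$ is convex and $\Xi\ge1$, we get $\mathrm{wd}_{\mathcal F}(i)\le2\,\Xi\,U(i)$.

For each $i$, Theorem 1 provides a scale $r_i$ and a vector $u_i$ supported within distance $r_i$ of $i$, such that
$$\|u_i\|_\infty\le\delta(r_i),\qquad|u_i(i)|\ge c\,U(i),\qquad f+tu_i\in\mathcal F\ \text{ for }0\le t\le1.$$
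It remains to show that $\sum_i|u_i(i)|^p\le C\|m\|_p^p$.

Let $\gamma=(2-p)/4$ and $t=(\gamma/18)^{1/2}$. Call $i$ *good* if, with $P_f$-probability greater than $\beta/8$, the competing band contains both $f(i)$ and $f(i)+tu_i(i)$ at $i$. A good point satisfies $|u_i(i)|\le Cm(i)$. A point with $r_i>n$ satisfies $|u_i(i)|\le n^{-1/2}\le Cm(i)$.

Fix a scale $r\le n$ and put $N=\lceil N_0(n/r)^\gamma\rceil$. If $r_i=r$, then
$$\|tu_i\|_2^2\le3t^2\log(en/r)\le(\log N)/6.$$
Suppose that there were $N$ points with $r_i=r$, none of them good, at mutual distances greater than $2r+k+1$. No difference of order $k$ or $k+1$ involves two of the corresponding bumps. Since $\mathcal F$ is a box class, adding any subset of the bumps $tu_i$ to $f$ gives a member of $\mathcal F$. This contradicts Lemma 3.

Hence at most $N(4r+2k+3)\le Cr(n/r)^\gamma$ points with $r_i=r$ fail to be good. Summed over all scales $r\le n$, these points contribute at most
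$$C\sum_rr\Big(\frac nr\Big)^\gamma\delta(r)^p=C\,n^{1-p/2}\sum_r\Big(\frac rn\Big)^\gamma\Big(\log\frac{en}r\Big)^{p/2}\le C\,n^{1-p/2}$$
to $\sum_i|u_i(i)|^p$. By (14) this is at most $C\|m\|_p^p$, which proves (5). The last assertion of the theorem follows from $E\Xi\le C$ and the honesty of the band. ∎

#### 6.2.3. Proof of Theorem 4

Let $(f_\theta)$ be a finite family with
$$E\exp\langle f_\theta,f_{\theta'}\rangle\le1+\beta^2\tag{15}$$
for independent uniform indices $\theta,\theta'$. The left side is one plus the chi-squared divergence of the mixture of the $P_{f_\theta}$ from $P_0$. So the mixture is within $\beta/2$ of $P_0$ in total variation.

Since $P_0(0\in\mathcal C)\ge\alpha$, some $\theta$ satisfies $P_{f_\theta}(0\in\mathcal C)\ge\alpha-\beta/2$. Under $P_{f_\theta}$, the region then contains both $0$ and $f_\theta$ with probability at least $\beta/2$. For every linear space $\mathcal F$ containing $f_\theta$ it follows that
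$$E_{f_\theta}\|\mathrm{wd}^{\mathcal C}_{\mathcal F}\|_p\ge\tfrac\beta2\|f_\theta\|_p.\tag{16}$$
On the other hand, let $\mathcal F$ have dimension at most three and orthogonal projection $\Pi$. Then Scheffé's band is honest over $\mathcal F$ and has width at most $C\,\Pi_{ii}^{1/2}$ at $i$.

(a) For $1\le\theta\le n$, let $f_\theta$ be $\sqrt{(\log n)/2}$ times the $\theta$th unit vector. The left side of (15) is at most $1+n^{-1/2}\le1+\beta^2$. Let $\mathcal F$ consist of the $g$ with $\Delta g(s)=0$ for $s\notin\{\theta-1,\theta\}$. Its dimension is at most three, so $W_p\le C(\operatorname{tr}\Pi)^{1/2}\le C$ for $p\ge2$. Now apply (16).

(b) For $\theta\in\{-1,1\}^{n/4}$, let $u_\theta$ be the concatenation of the blocks $\theta_l(1,2,2,1)$. Put $f_\theta=c_1n^{-1/4}u_\theta$. The left side of (15) is
$$\cosh(10c_1^2n^{-1/2})^{n/4}\le\exp(12.5\,c_1^4),$$
so (15) holds for a small $c_1=c_1(\alpha)$. Let $\mathcal F$ consist of the $g$ whose first differences vanish wherever those of $u_\theta$ do, and whose third differences vanish wherever those of $u_\theta$ do.

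The constraints within a block force $g$ to have the form $(x,y,y,x)$ there. Let the next block be $(x',y',y',x')$. If the two signs of $\theta$ agree, the constraints across the boundary give $x'=x$ and $y'=y$. If they differ, they give $x'=3x-2y$ and $2y'=3x'-x$.

Thus $\mathcal F$ has dimension two, and is spanned by the constants and $u_\theta$. The sum of squares of $u_\theta$ about its mean is at least $n/4$, so $\Pi_{ii}\le C/n$ and $W_p\le Cn^{1/p-1/2}$. Since $\|f_\theta\|_p\ge c_1n^{1/p-1/4}$, the assertion follows from (16). ∎
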